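# Single-Machine Scheduling with Non-Exponential Processing Times: Lower Bounds for Sequences That Ignore the Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent exponential processing times, the weighted shortest expected processing time first (WSEPT) sequence minimizes $\mathrm E[\sum w_jh(C_j)]$ for every non-negative, non-decreasing $h$. We ask how closely one fixed sequence can approach this property for independent jobs whose mean residual lives stay between $\alpha$ and $\beta$ times their means. For $\alpha>0$, the worst-case ratio of WSEPT to the best fixed sequence is exactly $\beta/\alpha$. No sequence chosen without knowing $h$ has a better guarantee when $\alpha=1$, or to first order as $\beta/\alpha\to1$. For $\alpha=0$, we prove a lower bound of $\beta+\sqrt\beta$ and give a sequence with ratio $(1+\sqrt{1+\beta})^2$, so the best ratio is $\beta+\Theta(\sqrt\beta)$. For jobs that are new better than used in expectation, the best ratio lies between 4.079 and 5.829. It therefore exceeds both the ratio 1 for exponential jobs and the tight ratio 4 for deterministic jobs.

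**Key words:** Lower bounds, Mean residual life, Single machine, Stochastic scheduling, Universal sequences

## 1. Introduction

Consider $n$ jobs waiting at time zero for one machine. Job $j$ has a weight $w_j>0$ and a random processing time $p_j>0$ with finite mean $\mu_j$. The processing times are independent. A *sequence* $\pi$ is an order of the jobs, fixed in advance and executed without preemption or idling. Its expected total cost is

$$\mathrm{ETC}_h(\pi)=\mathrm E\Big[\sum_{j=1}^n w_jh(C_j(\pi))\Big],\tag{1.1}$$

where $C_j(\pi)$ is the completion time of job $j$, and $h$ is non-negative and non-decreasing. This objective includes:

(a) the expected weight of the jobs that miss a common due date $t\ge0$,
$$U_t(\pi)=\sum_{j=1}^n w_j\Pr(C_j(\pi)>t);\tag{1.2}$$

(b) non-decreasing tardiness penalties, with identically distributed due dates independent of the processing times;

(c) stochastic cost processes with mean functions $w_jh$, independent of the processing times.

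We call $\pi$ *$c$-universal* if $\mathrm{ETC}_h(\pi)\le c\,\mathrm{ETC}_h(\sigma)$ for every $h$ and every sequence $\sigma$. For exponential jobs, the WSEPT sequence, which orders the jobs by non-increasing $w_j/\mu_j$, is 1-universal. Our subject is how far this fact extends to other distributions.

The exponential distribution is characterized by a constant *mean residual life* $r_j(a)=\mathrm E[p_j-a\mid p_j>a]$. For $0\le\alpha\le1\le\beta$, we therefore consider instances in which

$$\alpha\mu_j\le r_j(a)\le\beta\mu_j\quad\text{for all $j$ and all $a\ge0$ with }\Pr(p_j>a)>0.\tag{1.3}$$

The case $(\alpha,\beta)=(0,1)$ is the class of distributions that are new better than used in expectation (NBUE). It contains the deterministic, uniform, Erlang and exponential distributions. The case $\alpha=1$ covers, for example, mixtures of exponentials with bounded means.

Let $\rho(\alpha,\beta)$ be the infimum of the numbers $c$ such that every instance satisfying (1.3) has a $c$-universal sequence. The sequence may depend on the weights and on the entire distributions, and computing time is unrestricted. The closest earlier work is as follows.

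Derman et al. (1978) showed that WSEPT minimizes the expected weight of late exponential jobs with a common due date. Pinedo (2002) treats a general common cost function.

Cai and Zhou (2005) allowed exponential jobs to have their own stochastic costs, with mean functions $m_j$. They proved that if the increments of the functions $m_j/\mu_j$ are ordered, then this order is optimal. They pointed out in a pricing example that the optimal sequence needs no knowledge of future prices, and they proposed more general processing times for further study. Cai et al. (2007) obtained optimal sequences for certain compound-type families of distributions.

Epstein et al. (2012) proved that deterministic jobs always have a 4-universal sequence, and that 4 is best possible. Megow and Mestre (2013) studied guarantees tailored to the instance. Höhn and Jacobs (2015) determined the ratio of the deterministic counterpart of WSEPT for convex and concave costs.

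Megow et al. (2006) used the upper bound in (1.3), under the name $\delta$-NBUE, in online scheduling with linear costs.

These works give $\rho(1,1)=1$ and $\rho(0,\beta)\ge4$. We know of no other published bounds on $\rho$. We prove the following.

1. For $\alpha>0$, the ordering rule of Cai and Zhou has worst-case ratio exactly $\beta/\alpha$ under (1.3).
2. We have $\rho(1,\beta)=\beta$, so WSEPT has the best possible guarantee when $\alpha=1$. Its guarantee is also best possible to first order as $\beta/\alpha\to1$.
3. Admitting less variable jobs raises the best ratio by order $\sqrt\beta$:
$$\beta+\sqrt\beta\le\rho(0,\beta)\le\beta+2+2\sqrt{\beta+1}.$$
4. The deterministic ratio 4 does not extend to NBUE jobs: $4.079<\rho(0,1)\le3+2\sqrt2$.

Section 2 contains the proofs, Section 3 applies the results to particular distributions, and Section 4 lists what remains open.

## 2. Main results

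We begin with two elementary lemmas, in which zero weights are allowed. The first is the stochastic form of a reduction used by Epstein et al. (2012).

**LEMMA 1.** *A sequence $\pi$ is $c$-universal if and only if $U_t(\pi)\le cU_t(\sigma)$ for all $t\ge0$ and all $\sigma$.*

*Proof.* Necessity holds because (1.2) is a case of (1.1). Conversely, write $\mathrm E[h(C_j)]=\int_0^\infty\Pr(h(C_j)>y)\,dy$. The set of positive times at which $h>y$ is empty, of the form $(t,\infty)$, or of the form $[t,\infty)$ with $t>0$. The hypothesis covers open half-lines, and it extends to closed ones by taking limits from the left. Integrating over $y$ completes the proof. □

Fix $t\ge0$. Under a sequence $\pi$, let $L_\pi$ be the total weight of the jobs that start after $t$. Let $J_\pi$ be the weight of the job *in process*, meaning the job that starts by $t$ and finishes after $t$, with $J_\pi=0$ if there is none. Then $U_t(\pi)=\mathrm E[L_\pi+J_\pi]$. We also use the standard fractional remaining weight

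$$F_\pi=\sum_j (w_j/\mu_j)R_j,$$

where $R_j$ is the remaining processing time of job $j$ at time $t$.

**LEMMA 2.** *(i) Under (1.3), $\mathrm E[L_\pi+\alpha J_\pi]\le \mathrm E[F_\pi]\le\mathrm E[L_\pi+\beta J_\pi]$.*

*(ii) If job $i$ immediately precedes job $j$ and $w_i/\mu_i\le w_j/\mu_j$, then interchanging them does not increase $F_\pi$ in any realization.*

*Proof.* (i) Condition on the starting time $s$ of job $j$, which is independent of $p_j$. If $s>t$, then $R_j=p_j$ has mean $\mu_j$. If $s\le t$, then $R_j=0$ unless $j$ is in process, in which case its conditional mean is $r_j(t-s)$. Multiply by $w_j/\mu_j$ and sum.

(ii) The interchange preserves $R_i+R_j$ and all other remaining times, and it does not decrease $R_i$. □

Our first theorem measures the loss of the Cai–Zhou rule. For $\alpha=\beta=1$ it recovers their optimality theorem.

**THEOREM 1.** *Assume (1.3) with $\alpha>0$. Let $m_1,\dots,m_n$ be non-negative and non-decreasing, with $m_j/\mu_j-m_{j+1}/\mu_{j+1}$ non-decreasing for each $j<n$. Then the sequence $(1,\dots,n)$ minimizes $\mathrm E[\sum m_j(C_j)]$ within a factor $\beta/\alpha$. In particular, WSEPT is $(\beta/\alpha)$-universal. No smaller factor holds for WSEPT, even with two jobs.*

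*Proof.* Any sequence $\sigma$ can be turned into a given WSEPT sequence $\pi$ by the interchanges of Lemma 2(ii). Hence

$$\alpha U_t(\pi)\le\mathrm E[F_\pi]\le\mathrm E[F_\sigma]\le\beta U_t(\sigma),$$

and $\pi$ is $(\beta/\alpha)$-universal by Lemma 1.

For job-dependent costs, put

$$h_k=\frac{m_k-m_k(0)}{\mu_k}-\frac{m_{k+1}-m_{k+1}(0)}{\mu_{k+1}},$$

omitting the second term when $k=n$. Each $h_k$ is non-negative and non-decreasing, and

$$\sum_jm_j(C_j)=\sum_jm_j(0)+\sum_k\sum_{j\le k}\mu_jh_k(C_j).$$

The $k$th inner sum has weights $\mu_j$ for $j\le k$ and zero otherwise. The sequence $(1,\dots,n)$ is WSEPT for these weights, so the bound holds term by term.

For tightness, let jobs 1 and 2 have gamma distributions with rate 1 and shapes $1/\beta$ and $1/\alpha$, and set $w_j=\mu_j$. The mean residual life of a gamma distribution with rate 1 moves monotonically from its mean to 1, so (1.3) holds. The sum $p_1+p_2$ is gamma with a larger shape. Thus $\Pr(p_j>t)=o(\Pr(p_1+p_2>t))$ for both jobs, and

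$$U_t(1,2)/U_t(2,1)\longrightarrow w_2/w_1=\beta/\alpha\qquad(t\to\infty).$$

An arbitrarily small increase of $w_1$ makes $(1,2)$ the only WSEPT sequence. □

To obtain lower bounds for *all* sequences, we give each job its own range of due dates in which its overrun is the dominant cause of lateness. A planner who knows the due date can put that job last. A universal sequence cannot do this for every job.

Given means $\mu_1,\dots,\mu_n$, put $b_j=\beta\mu_j$ and $b=\max_jb_j$. Choose $T\ge b$ and $q>0$ such that $q\le\mu_j$ and $q<b_j$ for all $j$. Set

$$T_j=4^jT,\qquad I_j=[T_j,4T_j),\qquad \Delta=1/q-1/b>0.$$

For $y\ge0$, define

$$\ell_j(y)=\begin{cases}q,&y<T_j,\\ \max\{b_j-(y-3T_j)^+,\,q\},&y\ge T_j,\end{cases}\qquad G_j(y)=\frac q{\ell_j(y)}\exp\Big(-\int_0^y\frac{dv}{\ell_j(v)}\Big).$$

This is the classical inversion formula for mean residual life (see Hall and Wellner, 1981). Explicitly, $G_j$ equals $e^{-y/q}$ before $T_j$, drops by the factor $q/b_j$ at $T_j$, and decays at rate $1/b_j$ until $3T_j$. On $[3T_j,\,3T_j+b_j-q]$ it has the constant value

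$$g_j=(q/b_j)\exp(-T_j/q-2T_j/b_j),\tag{2.1}$$

and afterwards it decays at rate $1/q$. Thus $G_j$ is a survival function, and $\int_y^\infty G_j=\ell_j(y)G_j(y)$.

Let $Y_1,\dots,Y_n$ be independent with these survival functions, and put

$$p_j=\mu_j-q+Y_j.\tag{2.2}$$

Then $p_j$ has mean $\mu_j$, and $q\le r_j\le\beta\mu_j$. Since $q\le\ell_j\le b$, with $\ell_j=q$ outside $I_j$, we also have

$$G_j(y)\le\exp\big(-y/q+\Delta\,|[0,y]\cap I_j|\big)=\exp\big(-y/b-\Delta\,|[0,y]\setminus I_j|\big),\tag{2.3}$$

where $|\cdot|$ denotes length.

**LEMMA 3.** *For the jobs (2.2), let $0<y\le3T_j$ and $t=y+\sum_i(\mu_i-q)$. If $\sigma$ ends with job $j$, then*

$$U_t(\sigma)\le w_jg_je^{(3T_j-y)/b_j}\prod_{i\ne j}\mathrm E[e^{Y_i/b_j}]+(1+y/q)^ne^{\Delta T_j-y/q}\sum_iw_i.\tag{2.4}$$

*Proof.* Let $V=\sum_{i\ne j}Y_i$, and let $Y_0$ be an independent exponential variable with mean $q$. By (2.3),

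$$\mathrm E[e^{\min(Y_i,y)/q}]=1+\frac1q\int_0^ye^{v/q}G_i(v)\,dv\le(1+y/q)e^{\Delta|[0,y]\cap I_i|}.$$

For $Y_0$ this expectation equals $1+y/q$. The sets $[0,y]\cap I_i$ with $i\ne j$ are disjoint subsets of $[0,T_j)$. If $Y_0+V>y$, then the summands, each truncated at $y$, add up to at least $y$. Markov's inequality therefore gives

$$\Pr(Y_0+V>y)\le(1+y/q)^ne^{\Delta T_j-y/q}.\tag{2.5}$$

A job other than $j$ can be late only if $V>y$, which is covered by (2.5). Job $j$ is late exactly when $Y_j+V>y$. For every real $v\le3T_j$,

$$\Pr(Y_j>v)\le\Pr(Y_0>v)+g_je^{(3T_j-v)/b_j}.$$

Set $v=y-V$, take expectations, and use (2.5) again. □

**THEOREM 2.** *Let $0<\alpha\le1\le\beta$ and $u=1-\alpha/\beta$. Then*

$$\rho(\alpha,\beta)\ge\frac1{1-ue^{-(1-\alpha)/\beta}}.\tag{2.6}$$

*The bound holds for jobs with equal weights and equal means. It also holds for the expected cost of a sequence drawn at random, independently of the processing times.*

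*Proof.* We may assume $\alpha<\beta$. Use (2.2) with $w_j=\mu_j=1$ and $q=\alpha$, so that (1.3) holds. Write $\gamma=1-\alpha$ and $\kappa=ue^{-\gamma/\beta}$. We fix $n$ and let $T\to\infty$.

For job $j$, take $t_j=3T_j$, which corresponds to $y=3T_j-n\gamma$ in Lemma 3. By (2.3),

$$\mathrm E[e^{Y_i/\beta}]\le1+\frac1\beta\Big(\frac1\Delta+3T_ie^{-\Delta T_i}\Big)=\frac1u+o(1).$$

Here $g_j=(\alpha/\beta)e^{2\Delta T_j-3T_j/\alpha}$, so the last term of (2.4) is $O(T^ne^{-\Delta T_j}g_j)=o(g_j)$. Consequently,

$$\min_\sigma U_{t_j}(\sigma)\le(1+o(1))\,g_je^{n\gamma/\beta}u^{-(n-1)}.\tag{2.7}$$

Now take any sequence $\pi$, and a job that is followed by exactly $k$ jobs, none of which is $j$. Its completion time is $(n-k)\gamma+Y_j+V$, where $V$ is a sum of $n-k-1$ of the other $Y_i$. If $V<T$ and $T\ge n$, then $t_j-(n-k)\gamma-V$ lies in $[T_j,3T_j]$. The job is therefore late with probability at least

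$$g_je^{(n-k)\gamma/\beta}\,\mathrm E[e^{V/\beta};\,V<T]=(1-o(1))\,g_je^{(n-k)\gamma/\beta}u^{-(n-k-1)}.\tag{2.8}$$

The equality holds because, below $T$, the law of $V$ agrees with that of a sum of independent exponentials with mean $\alpha$.

If $j$ is followed by $m$ jobs in $\pi$, then (2.7) and (2.8) give

$$\frac{U_{t_j}(\pi)}{\min_\sigma U_{t_j}(\sigma)}\ge(1-o(1))(1+\kappa+\dots+\kappa^m).$$

As $j$ varies, $m$ takes each value $0,\dots,n-1$ once. The average of these ratios over $j$ is thus at least $(1-o(1))\,n^{-1}\sum_{m<n}\sum_{k\le m}\kappa^k$. This holds for every $\pi$, and hence also in expectation for a random $\pi$. Some due date $t_j$ attains at least the average. Letting $T\to\infty$ and then $n\to\infty$ proves (2.6). □

**COROLLARY TO THEOREM 2.** *For every $\beta\ge1$, $\rho(1,\beta)=\beta$, and WSEPT attains this value. For $\alpha>0$ and $u=1-\alpha/\beta$,*

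$$\frac1{1-u+u^2}\le\rho(\alpha,\beta)\le\frac1{1-u}.$$

*Proof.* Combine Theorems 1 and 2, using $e^{-(1-\alpha)/\beta}\ge1-(1-\alpha)/\beta\ge1-u$. □

We turn to $\alpha=0$, where the lower bounds reduce to a combinatorial problem. Fix $0<\eta\le1$. For a sequence $\pi$ and a job $j$, let $A_j(\pi)$ be the total weight of the jobs $i$ such that

- $i$ equals $j$ or comes after $j$, and
- the jobs after $i$ have total mean at most $(1+\eta)\beta\mu_j$.

**LEMMA 4.** *For any positive weights and means,*

$$\rho(0,\beta)\ge e^{-\eta}\min_\pi\max_j A_j(\pi)/w_j.$$

*Proof.* Use (2.2) with $T=b$, and let $q\to0$. For job $j$, put $y=3T_j-\eta b_j$ and $t_j=y+\sum_i(\mu_i-q)$.

Since $y\ge\frac52T_j$ and $\Delta\le1/q$, the last term of (2.4) is $O(q^{-n}e^{-3T_j/(2q)})$. By (2.1), this is $o(g_j)$. Since $\Delta\to\infty$, (2.3) and dominated convergence give

$$\mathrm E[e^{Y_i/b_j}]=1+\frac1{b_j}\int_0^\infty e^{v/b_j}G_i(v)\,dv\longrightarrow1.$$

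Hence $\min_\sigma U_{t_j}(\sigma)\le(1+o(1))e^\eta w_jg_j$.

Consider a job counted in $A_j(\pi)$, and let $S$ be the set of jobs after it. As $j\notin S$, the job is late whenever $Y_j>y+\sum_{i\in S}(\mu_i-q)$. This threshold is at most $3T_j+b_j-q$, so the event has probability at least $g_j$. Thus $U_{t_j}(\pi)\ge g_jA_j(\pi)$ for all $\pi$ and $j$, and the lemma follows. □

**THEOREM 3.** *(i) For every $\beta\ge1$, $\rho(0,\beta)\ge\beta+\sqrt\beta$.*

*(ii) If $\xi=1.3247\ldots$ is the real root of $\xi^3=\xi+1$, then $\rho(0,1)\ge\xi^5=4.0795\ldots$.*

*Proof.* (i) Put $v_i=(1+\eta)^{-i}$, and choose $m$ with $1/v_m\ge\beta+\sqrt\beta$. For each $i=0,\dots,m$, take *light* jobs with weight and mean $v_i$, enough of them that their total weight exceeds $\sqrt\beta$. Add $\lfloor\beta\rfloor+1$ *heavy* jobs with weight 1 and mean $M$. Choose $M$ so large that the total mean of the light jobs is at most $\eta M$.

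Given $\pi$, let $x$ be the total weight of the jobs after the last heavy job. This is also their total mean.

*Case 1: $x\ge\sqrt\beta$.* Let $j$ be the first heavy job. The jobs after it have total mean at most $(\lfloor\beta\rfloor+\eta)M\le(1+\eta)\beta M$. Hence

$$A_j(\pi)/w_j\ge\lfloor\beta\rfloor+1+x\ge\beta+\sqrt\beta.$$

*Case 2: $x<\sqrt\beta$.* Let $i\le m$ be the largest index with $(1+\eta)\beta v_i\ge x$; the index 0 qualifies. Some light job $j$ of weight $v_i$ precedes the last heavy job, so $A_j(\pi)\ge x+1$. If $i=m$, then $A_j(\pi)/w_j\ge1/v_m\ge\beta+\sqrt\beta$. Otherwise $\beta v_i<x$, and

$$A_j(\pi)/w_j>\beta(x+1)/x>\beta+\sqrt\beta.$$

Apply Lemma 4 and let $\eta\to0$.

(ii) We adapt the online bidding argument (see Chrobak et al., 2008) behind the lower bound of Epstein et al. (2012). The new feature is that an overrun can slightly exceed the mean of the job that causes it. This lets us restrict the weights to a grid that excludes doubling.

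The equation for $\xi$ gives $\xi^2-1=1/\xi$, $\xi^3-1=\xi$ and $\xi^5=\xi^4+1$. The function $R^2/(R-1)$ decreases on $(1,2]$ and increases afterwards, and it equals $\xi^5$ at both $\xi^2<2$ and $\xi^3>2$. Therefore

$$\frac{R^2}{R-1}\ge\xi^5\quad(R=\xi,\xi^2,\xi^3,\dots),\qquad\frac{\xi}{\xi-1}=\xi^5.\tag{2.9}$$

Take two jobs of each *type* $i=0,\dots,m$, with weight $\xi^i$ and mean $M^i$. Choose $M$ so large that, for each $i$, the jobs of types below $i$ have total mean at most $\eta M^i$. Fix $c<\xi^5$, and suppose that some $\pi$ has $A_j(\pi)\le cw_j$ for all $j$.

List $\pi$ backwards as $a_1,a_2,\dots$, and let $W_k$ be the weight of $a_1,\dots,a_k$. Call type $i$ *open at step $k$* if these jobs include at most one of type $i$ and none of a higher type. In that case their total mean is at most $(1+\eta)M^i$, and some job $j$ of type $i$ is not among them. It follows that

$$W_{k+1}\le A_j(\pi)\le c\,\xi^i.\tag{2.10}$$

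As long as an open type exists, let $i_k$ be the smallest one, and put $x_k=W_k/\xi^{i_k}$. Then $i_0=x_0=0$, and $x_k<c$ by (2.10). Suppose $i_k\le m-4$. If type $i_k$ remains open at step $k+1$, then $i_{k+1}=i_k$ and $x_{k+1}>x_k$. Otherwise there are two possibilities.

*Case 1: $a_{k+1}$ has type $i_k+d$ with $d\ge1$.* Put $R=\xi^d$. By (2.10), $x_k+R\le c$, so $d\le4$. We have $i_{k+1}=i_k+d$ and $x_{k+1}=1+x_k/R$. Hence

$$x_{k+1}-x_k\ge1-(c-R)\frac{R-1}R=\frac{R-1}R\Big(\frac{R^2}{R-1}-c\Big).$$

*Case 2: $a_{k+1}$ is the second job of type $i_k$.* Now $x_k+1\le c$, $i_{k+1}=i_k+1$ and $x_{k+1}=(x_k+1)/\xi$. Hence

$$x_{k+1}-x_k\ge\frac{1-(\xi-1)(c-1)}\xi=\frac{\xi-1}\xi\Big(\frac\xi{\xi-1}-c\Big).$$

By (2.9), each rise of $i_k$ increases $x_k$ by at least $(1-1/\xi)(\xi^5-c)>0$. No type is open at the end of the list, so $i_k$ must eventually exceed $m-4$. This takes at least $(m-4)/4$ rises, which contradicts $x_k<c$ when $m$ is large. Lemma 4 now gives $\rho(0,1)\ge e^{-\eta}c$. Let $\eta\to0$ and $c\to\xi^5$. □

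We next show that the order $\sqrt\beta$ of the excess in Theorem 3(i) is correct. Put $\varepsilon=1/\sqrt{1+\beta}$, and build a sequence backwards. Suppose that the last $k-1$ jobs $a_1,\dots,a_{k-1}$ have been chosen, with total weight $W_{k-1}$. Set

$$\tau_k=\max\{\varepsilon W_{k-1},\ \text{the smallest weight of an unchosen job}\}.\tag{2.11}$$

Let $a_k$ minimize $w_j/\mu_j$ among the unchosen jobs with $w_j\le\tau_k$.

This rule needs only $\beta$, the weights and the means. The idea of applying the reverse ratio rule to jobs that are light relative to the accumulated weight appears in the deterministic approximation scheme of Megow and Verschae (2018).

**THEOREM 4.** *If (1.3) holds with $\alpha=0$, then the sequence $\pi=(a_n,\dots,a_1)$ is $(1+\sqrt{1+\beta})^2$-universal.*

*Proof.* The thresholds $\tau_k$ are non-decreasing. For a job $j=a_m$, let

$$P_j=\{a_k:k<m,\ \tau_k\le w_j\}.$$

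Each $P_j$ is an initial segment of $a_1,a_2,\dots$, so these sets are nested. They have two further properties.

(a) Every job in $P_j$ has weight at most $w_j$, and $P_j$ has total weight at most $(1+1/\varepsilon)w_j$. This follows from $w_{a_k}\le\tau_k$ and $W_{k-1}\le\tau_k/\varepsilon$.

(b) If $k<m$ and $a_k\notin P_j$, then $j$ was eligible at step $k$. Hence $w_{a_k}/\mu_{a_k}\le w_j/\mu_j$.

Fix $t\ge0$ and a sequence $\sigma$, listed backwards as $s_1,\dots,s_n$. We build the backward list of an intermediate sequence $\nu$ in $n$ rounds. In round $l$, append the unlisted members of $P_{s_l}$ in the order $a_1,a_2,\dots$, and then append $s_l$ if it is unlisted.

Every job $j$ is listed after all of $P_j$. Thus (b) applies to each pair of jobs that $\nu$ and $\pi$ order differently, and $\nu$ can be turned into $\pi$ by the interchanges of Lemma 2(ii). By Lemma 2(i),

$$\mathrm E[L_\pi]\le\mathrm E[F_\pi]\le\mathrm E[F_\nu]\le\mathrm E[L_\nu+\beta J_\nu].$$

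Let $B$ be the event that $J_\pi>\varepsilon L_\pi$. Since $L_\pi+J_\pi\le(1+\varepsilon)L_\pi+J_\pi\mathbf 1_B$, we obtain

$$U_t(\pi)\le\mathrm E\big[(1+\varepsilon)(L_\nu+\beta J_\nu)+J_\pi\mathbf 1_B\big].\tag{2.12}$$

Let $Z=L_\sigma+J_\sigma$ be the late weight under $\sigma$. We claim that, in every realization, the integrand in (2.12) is at most $(1+\varepsilon)(\beta+1+1/\varepsilon)Z$. If all jobs finish by $t$, the integrand is zero. Otherwise there are two cases.

*Case 1: $B$ does not occur.* Suppose that the job in process under $\nu$ was appended in round $l$. The jobs $s_1,\dots,s_{l-1}$ are all processed after it, so it finishes no later than $C_{s_l}(\sigma)$. Therefore $s_1,\dots,s_l$ are late under $\sigma$, and their total weight is at most $Z$.

Every job that has not started under $\nu$ belongs to $\{s_1,\dots,s_{l-1}\}$ or to the largest of $P_{s_1},\dots,P_{s_l}$. By (a),

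$$L_\nu\le Z-w_{s_l}+(1+1/\varepsilon)Z,\qquad J_\nu\le w_{s_l}\le Z.$$

As $\beta\ge1$, this gives $L_\nu+\beta J_\nu\le(\beta+1+1/\varepsilon)Z$.

*Case 2: $B$ occurs.* Let $a_K$ be in process under $\pi$, and let $w$ be its weight. Then $w>\varepsilon W_{K-1}$, so (2.11) shows that $w=\tau_K$ is the smallest weight among $a_K,\dots,a_n$. These jobs have total processing time greater than $t$. One of them is therefore late under $\sigma$, and $Z\ge w$.

Moreover, $P_{a_K}=\{a_1,\dots,a_{K-1}\}$, and $a_K\in P_{a_m}$ for every $m>K$. Thus $a_K$ has the same set of predecessors in $\nu$ as in $\pi$. Hence $J_\nu=w$ and $L_\nu=W_{K-1}<w/\varepsilon$. The integrand is at most $[(1+\varepsilon)(\beta+1/\varepsilon)+1]Z$, which proves the claim.

Finally, $\mathrm E[Z]=U_t(\sigma)$ and $(1+\varepsilon)(\beta+1+1/\varepsilon)=(1+\sqrt{1+\beta})^2$. Lemma 1 completes the proof. □

The next example shows that a bound on the variance cannot replace the upper bound in (1.3).

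**EXAMPLE 1.** Take $n$ jobs of weight 1. Let $p_j=1+jn$ with probability $q^{n+j}$ and $p_j=1$ otherwise, and let $q\to0$. Given a sequence, let $j$ be its first job and put $t=jn$. If $j$ overruns, every job is late, so the sequence costs at least $nq^{n+j}$.

Now move $j$ to the end. Another job can then be late only if some job $i>j$ overruns, or if two jobs overrun. The new cost is $q^{n+j}+O(q^{n+j+1})$. Thus no sequence is better than $(n-o(1))$-universal, although the coefficients of variation tend to zero.

This is the worst possible behavior, because sorting by non-increasing weight is always $n$-universal. Indeed, suppose $w_1\ge\dots\ge w_n$. Under any $\sigma$, the last of the jobs $1,\dots,k$ has weight at least $w_k$ and finishes no earlier than $p_1+\dots+p_k$. Each of the $n$ terms of $U_t(1,\dots,n)$ is therefore at most $U_t(\sigma)$.

## 3. Examples of applications

The first example below concerns jobs whose distributions differ only in scale. The second revisits a testing problem of Cai and Zhou (2005).

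**EXAMPLE 2.** Suppose that each processing time is distributed as a multiple of one positive variable $X$, with mean 1, survival function $G$ and mean residual life $r$. We claim that the worst-case ratio of WSEPT on this family is at least

$$\sup_{a:\,G(a)>0}\max\{r(a),\,1/r(a)\}.\tag{3.1}$$

Take one large job distributed as $X$ with weight 1, and $N$ jobs distributed as $sX/N$ with weight $s/N$. All orders are WSEPT, and a small perturbation of the weights selects any one of them. Let $t=s+a$, where $a>0$ is a continuity point of $G$ with $G(a)>0$.

Let $N\to\infty$ and apply the law of large numbers. If the large job is last, $U_t$ tends to $G(a)$. If it is first, $U_t$ tends to $G(s+a)+\int_a^{s+a}G$, which tends to $r(a)G(a)$ as $s\to\infty$. Comparing the two orders in both directions, and using the right-continuity of $r$, gives (3.1).

Together with Theorem 1, this shows that WSEPT has a finite guarantee on such a family exactly when $r$ is bounded and bounded away from zero. For Erlang jobs with $k$ phases, $r$ decreases from 1 to $1/k$, so the worst-case ratio is exactly $k$. For uniform jobs it is infinite. The sequence of Theorem 4 has ratio at most $3+2\sqrt2$ in both cases.

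**EXAMPLE 3.** In Example 7 of Cai and Zhou (2005), a laboratory tests items to failure, one at a time. It loses part of a payment when a result is late, and all of it if the facility breaks down first. The expected loss has the form (1.1). For exponential lifetimes, WSEPT is optimal whatever the common due date distribution, the penalty and the breakdown rate.

Suppose instead that the items wear out, with Weibull lifetimes of a common shape greater than 1. These lifetimes are NBUE, and their mean residual lives tend to zero. By Example 2, WSEPT has no finite universal guarantee on this family. The sequence of Theorem 4 with $\beta=1$ uses the same data as WSEPT, and its expected loss is at most $3+2\sqrt2$ times that of the best sequence.

## 4. Concluding remarks

With exponential jobs, nothing is lost by sequencing without knowledge of the common cost function. We have determined the worst-case loss exactly for $\alpha=1$, to first order near the exponential distribution, and up to the coefficient of $\sqrt\beta$ for $\alpha=0$. In the first two settings, the guarantee of WSEPT cannot be improved to the stated accuracy. In the third, WSEPT has no finite guarantee, while a different sequence built from the means does.

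Two constants remain undetermined. We have placed $\rho(0,1)$ only between $\xi^5$ and $3+2\sqrt2$, and the limit points of $(\rho(0,\beta)-\beta)/\sqrt\beta$ only between 1 and 2. The lower bounds on $\rho$ use rare overruns with non-monotone failure rates, so they leave open whether the ratio 4 is attainable for all jobs with increasing failure rates. Random sequences for $\alpha=0$ are another subject for further work.
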